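# Generic fast rates for noisy clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-means clustering of a density $f$ on $\mathbb R^d$ from a noisy sample $Z_i=X_i+\epsilon_i$. We first prove a general upper bound for minimizing a randomly perturbed risk. It measures the error of the criterion in mean square over the parameters, rather than uniformly.

We apply this bound to a bounded, compactly supported density of smoothness $s\ge0$ and a noise with degree of ill-posedness $\beta>1/2$. After an arbitrarily small random reweighting of the source, the expected excess risk of a data-driven procedure is
$$O\big(n^{-\frac{2s+d+1}{2s+d+2\beta}}\big),$$
and a matching lower bound holds. Pollard's condition is not needed, and adaptation to $s$ costs no logarithm. The earlier rates, under Pollard's condition, are $n^{-s/(s+2\beta)}$ (Loustau, 2012) and $n^{-s/(s+\beta)}$ (Chichignoud and Loustau, 2014, 2015). When each coordinate carries the same noise, their exponents vanish as $d$ grows, while the new one does not. The same procedure also improves both rates without any reweighting.

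## 1. Introduction

Clustering summarizes a distribution by a few representative points. Let $X$ have density $f$ on $\mathbb R^d$, fix $k\ge2$ and put $m=dk$. A codebook $c=(c_1,\dots,c_k)\in\mathbb R^m$ has loss, risk and excess risk
$$\gamma(c,x)=\min_i|x-c_i|^2,\qquad R(c)=\mathbb E\gamma(c,X),\qquad \mathcal E(c,f)=R(c)-\min R .$$
With direct observations, empirical risk minimization has expected excess risk $O(1/n)$ when $X$ is bounded and the regularity condition of Pollard (1982) holds (Levrard, 2013).

Here we only observe
$$Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n .$$
The $X_i$ are independent copies of $X$. The errors are i.i.d., independent of the $X_i$, and have a known density $\eta$. Following the approach of Loustau and Marteau (2015), Loustau (2012) replaces $f$ in the risk by a deconvolution kernel estimator with bandwidth $\lambda$. Write $R_n^\lambda$ for the resulting criterion, $R^\lambda$ for its mean and $\hat c$ for its minimizer. For an optimal codebook $c^*$,
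$$\mathcal E(\hat c,f)\le\big[(R^\lambda-R_n^\lambda)(\hat c)-(R^\lambda-R_n^\lambda)(c^*)\big]+\big[(R-R^\lambda)(\hat c)-(R-R^\lambda)(c^*)\big].$$
Informally, the two terms behave as follows.

- The variance term has slope of order $\lambda^{1/2-\beta}/\sqrt n$ in $c$, when $\beta>1/2$.
- The bias term has slope at most of order $\lambda^{s+1}$. To reach this size, the oscillations of $f$ must line up with a face of a Voronoi cell. One density cannot do this for most codebooks, and the root mean square of the slope over codebooks is only $\lambda^{s+(d+1)/2}$.

Balancing the variance with this smaller bias gives the rate in the abstract. The difficulty is that $\hat c$ is not a typical codebook, since it is attracted to the places where the error is large. We show that a small random reweighting of the source removes this effect. Taking the worst case over sources and the average over a small perturbation is the viewpoint of smoothed analysis (Spielman and Teng, 2004).

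Section 2 gives the general upper bound. Section 3 applies it to clustering and states the lower bound. Section 4 concludes, and Section 5 contains the proofs.

## 2. General upper bound

We write $a\lesssim b$ when $a\le Cb$ for a constant depending only on the fixed parameters of the problem.

Let $\mathcal C\subset\mathbb R^m$ be compact, and let $R_0$ and $\Psi=(\Psi_1,\dots,\Psi_N)$ be $C^1$ near $\mathcal C$. For $\theta\in\mathbb R^N$, put $R_\theta=R_0+\langle\theta,\Psi\rangle$. Let $c^\theta$ be a measurable choice of minimizer of $R_\theta$ on $\mathcal C$, and let $E_\theta=R_\theta-R_\theta(c^\theta)$. Averages are taken over $\Theta=[-1,1]^N$.

**Transversality Assumption (TA).** There is $A\ge1$ such that, for $\theta\in\Theta$ and $c,c'\in\mathcal C$:

1. $|\Psi(c)-\Psi(c')|+|\nabla R_\theta(c)-\nabla R_\theta(c')|\le A|c-c'|$;
2. $|\nabla R_\theta(c)|^2\le AE_\theta(c)$;
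3. if $E_\theta(c)\le1/A$, the Jacobian of $\Psi$ satisfies $|\Psi'(c)v|\ge|v|/A$ for all $v\in\mathbb R^m$.

This assumption puts no lower bound on the curvature of the risk. To allow for symmetries, we work on
$$\mathcal C_\theta=\big\{c\in\mathcal C:\ |c-c^\theta|\le A\max_i|\Psi_i(c)-\Psi_i(c^\theta)|\big\}.$$

The first lemma is a truncated form of a monotonicity argument from online learning (Agarwal, Gonen and Hazan, 2019; Suggala and Netrapalli, 2020).

**Lemma 1.** *Fix $i\le N$, $a>0$ and a compact interval $I$, and let $\pi$ be the projection of $\mathbb R$ onto $I$. There is a function $\Delta\ge0$ on $\mathbb R^N$ such that*
$$a|\pi\Psi_i(c)-\pi\Psi_i(c^\theta)|\le E_\theta(c)+\Delta(\theta)\qquad(c\in\mathcal C),$$
*and whose integral on every line parallel to the $i$th axis is at most $2a^2|I|$.*

We describe errors by their coefficients in a tensor basis of compactly supported $C^3$ Daubechies wavelets on $\mathbb R^m$. The basis is invariant under permutations of the coordinates. Denote the functions of level $l\ge0$ by $\psi_Q$, $Q\in\mathcal Q_l$, with the scaling functions included in level $0$. We normalize them in the form $2^{-l}\psi(2^lc-z)$, $z\in\mathbb Z^m$, so that
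$$F=\sum_{l}\sum_{Q\in\mathcal Q_l}b_Q(F)\psi_Q,\qquad b_Q(F)=2^{l(m+2)}\int F\psi_Q .$$
At level $l$ the supports have diameter $\lesssim2^{-l}$ and bounded overlap. We use the following standard facts (Meyer, 1992), where $H^a$ is the $L^2$ Sobolev space:
$$|\psi_Q(c)-\psi_Q(c')|\lesssim\min(|c-c'|,2^{-l}),\tag{1}$$
$$2^{-lm}\sum_{Q\in\mathcal Q_l}b_Q(F)^2\lesssim2^{2l(1-a)}\|F\|_{H^a}^2\qquad(0\le a\le2),\tag{2}$$
$$|b_Q(F)|\lesssim2^l\|F\|_\infty,\qquad\text{and, if } l\ge1,\quad |b_Q(F)|\lesssim\sup_{|c-c'|\le C2^{-l}}|\nabla F(c)-\nabla F(c')|.\tag{3}$$
By Minkowski's inequality, (3) also holds for a random $F$, with absolute values replaced by a moment norm inside the suprema.

**Theorem 2.** *Assume (TA).*

*(i) For $a>0$, let $G_\theta(a)=\sup_{c\in\mathcal C_\theta}\{a|c-c^\theta|-E_\theta(c)\}$. Then $\int_\Theta G_\theta(a)\,d\theta\le Ca^2$.*

*(ii) Let $l\ge0$, $0<\varepsilon\le1$, and $0\le B_Q\le A'2^{-l}$ for $Q\in\mathcal Q_l$. Then*
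$$\int_\Theta\sup_{c\in\mathcal C_\theta}\Big\{\sum_{Q\in\mathcal Q_l}B_Q|\psi_Q(c)-\psi_Q(c^\theta)|-\varepsilon E_\theta(c)\Big\}d\theta\le C\varepsilon^{-m}\,2^{-lm}\sum_{Q\in\mathcal Q_l}B_Q^2 .$$
*The constants depend only on $A,A',m,N$, the diameter of $\mathcal C$ and the wavelets.*

Part (i) follows quickly from the monotonicity argument and will control the variance. Part (ii) gives the new exponent. About $2^{lm}$ wavelets of level $l$ meet a bounded region, so its right-hand side is a mean of the $B_Q^2$. Part (i) would only give their maximum.

## 3. Application to noisy clustering

For an $s$-Hölder density satisfying Pollard's condition, Loustau (2012) proves the rate $n^{-s/(s+2\beta)}$. Loustau (2013) obtains $n^{-s/(s+\beta)}$ up to an iterated logarithm. Chichignoud and Loustau (2014) remove that factor, and Chichignoud and Loustau (2015) reach the same rate adaptively by working with the gradient of the risk. These are the best published bounds that we know. The papers of 2013 and 2015 also treat anisotropic smoothness, which we do not consider.

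Let $\mathcal F$ be the Fourier transform, and let $\mathcal B$ be the closed ball of radius $M$ centered at the origin.

**Noise Assumption (NA).** There are $\beta,\kappa_\eta>0$ such that $|\mathcal F\eta(t)|\ge\kappa_\eta(1+|t|)^{-\beta}$ for all $t$.

For independent coordinates, the assumption of Loustau (2012) gives (NA) with $\beta=\beta_1+\dots+\beta_d$. We need no moment of the noise.

**Assumption 1 (Source class).** For $s\ge0$, the density $f$ belongs to the class $\mathcal D(s,L)$ defined by
$$\operatorname{supp}f\subset\mathcal B,\qquad f\le L,\qquad\int_{|t|\ge T}|\mathcal Ff|^2\le L^2T^{-2s}\quad(T\ge1).$$
An $s$-Hölder density on $\mathbb R^d$ supported in $\mathcal B$ belongs to this class for $L$ large. For $s=0$, so does any bounded density supported in $\mathcal B$.

**Assumption 2 (Pollard's condition).** The density is continuous, and the risk has a positive definite Hessian at each optimal codebook.

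Assumption 2 is used only in part (iii) of Theorem 6.

**The reweighting.** Fix any basis $p_1,\dots,p_N$ of the polynomials of degree at most $D$, with $\sum_i\sup_{\mathcal B}|p_i|\le1/2$. The $p_i$ may be as small as we like. For $\theta\in\Theta$, put
$$w_\theta=1+\sum_i\theta_ip_i,\qquad f_\theta=\frac{w_\theta f}{\int w_\theta f}.$$
The density $f_\theta$ has the same support and smoothness as $f$.

**Lemma 3.** *There are $\delta>0$ and an integer $D_0$, depending only on $d,k,M,L$, with the following properties. Let*
$$\mathcal C=\{c\in\mathcal B^k:\ |c_i-c_{i'}|\ge\delta\text{ for }i\ne i'\}.$$
*For $f\in\mathcal D(s,L)$ and $\theta\in\Theta$, all optimal codebooks of $f_\theta$ lie in $\mathcal C$. If $D\ge D_0$, then $R_\theta(c)=\int\gamma(c,\cdot)w_\theta f$ satisfies (TA), and every $c\in\mathcal C$ has a relabelling in $\mathcal C_\theta$. The constant $A$ does not depend on $f$.*

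From now on $D\ge D_0$.

**The procedure.** Fix smooth, compactly supported cutoffs $\chi$ on $\mathbb R^d$ and $\zeta$ on $\mathbb R^m$. We take $\chi=1$ on $\mathcal B$. We take $\zeta$ invariant under relabelling, equal to $1$ near $\mathcal C$, and supported in the codebooks with distinct centers. Define
$$R[g](c)=\zeta(c)\int\gamma(c,x)\chi(x)g(x)\,dx .$$

Let $\mathcal F\mathcal K$ be smooth, even, with values in $[0,1]$, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. Put $\mathcal K_j=2^{jd}\mathcal K(2^j\cdot)$, $\phi_0=\mathcal K_0$ and $\phi_j=\mathcal K_j-\mathcal K_{j-1}$. Then $\mathcal F\phi_j$ is supported in $\Lambda_j$, where $\Lambda_0=\{|t|\le2\}$ and $\Lambda_j=\{2^{j-1}\le|t|\le2^{j+1}\}$ for $j\ge1$. An unbiased estimator of $\phi_j*f$ is
$$\hat f_j=\frac1n\sum_{i=1}^n\phi_j^\eta(\cdot-Z_i),\qquad\mathcal F\phi_j^\eta=\mathcal F\phi_j/\mathcal F\eta .$$
By (NA), $C_\eta=\sup_j2^{-j(\beta+d/2)}\|\phi_j^\eta\|_2$ is finite. Set
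$$t_j=\frac{C_\eta2^{j(\beta+d/2)}}{\sqrt n},\qquad v_j=\frac{2^{j(\beta-1/2)}}{\sqrt n},\qquad\tau_{jl}=\frac{v_j\log^2n}{(1+|l-j|)^2},$$
$$j_0=\lceil\log_2(\log^2n)\rceil,\qquad j_1=\Big\lfloor\frac{\log_2n}{1+2\beta}\Big\rfloor .$$
Let $\hat J$ be the largest $j\in(j_0,j_1]$ with $\|\hat f_j\|_2>3t_j$, and let $\hat J=j_0$ if there is none. Write $\hat b_{jQ}=b_Q(R[\hat f_j])$. Our estimator $\hat c_n$ is a measurable minimizer on $\mathcal C$ of
$$\hat R=R\Big[\sum_{j\le\hat J}\hat f_j\Big]+\sum_{\hat J<j\le j_1}\ \sum_{l\ge0}\ \sum_{Q\in\mathcal Q_l}\hat b_{jQ}\,\mathbf 1\{|\hat b_{jQ}|>\tau_{jl}\}\,\psi_Q .\tag{4}$$

The first term is the deconvolution criterion with bandwidth $2^{-\hat J}$, selected in the manner of Lepski (1990). The second uses hard thresholding (Donoho and Johnstone, 1994) to restore features that are large at only a few codebooks. The procedure does not use $s$, $\theta$ or the $p_i$.

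The next two lemmas control the bias and the variance.

**Lemma 4.** *Let $g\in L^2(\mathbb R^d)$ with $\mathcal Fg$ supported in $\Lambda_j$. For every $l\ge0$,*
$$\max_{Q\in\mathcal Q_l}|b_Q(R[g])|\lesssim2^{-j-|l-j|}\|g\|_\infty,\tag{5}$$
$$2^{-lm}\sum_{Q\in\mathcal Q_l}b_Q(R[g])^2\lesssim2^{-j(d+1)-|l-j|/2}\|g\|_2^2 .\tag{6}$$

**Lemma 5.** *Assume (NA), let the source have a density $g\le3L$, and put $\nu_j=R[\hat f_j-\phi_j*g]$.*

*(i) For $j\le j_1$ and fixed $c^0$, the variable*
$$\xi_j(c^0)=\sup_{c\ne c^0}\frac{|\nu_j(c)-\nu_j(c^0)|}{|c-c^0|}$$
*satisfies $\mathbb E\xi_j(c^0)^4\lesssim v_j^4$.*

*(ii) There is an event $\Omega$ of probability at least $1-C/n$ on which*
$$\|\hat f_j-\phi_j*g\|_2\le2t_j\quad(j_0<j\le j_1),\qquad|b_Q(\nu_j)|\le\tau_{jl}/2\quad(j\le j_1,\ l\ge0,\ Q\in\mathcal Q_l).$$

Our main result involves the rate
$$r_n=\begin{cases}n^{-\frac{2s+d+1}{2s+d+2\beta}},&\beta>1/2,\\ n^{-1}(\log n)^{2m+1},&\beta=1/2,\\ n^{-1},&\beta<1/2.\end{cases}$$

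**Theorem 6.** *Assume (NA) and let $s\ge0$. The following hold for all $n\ge2$.*

*(i) There is a constant $C$, independent of $n$, such that*
$$\sup_{f\in\mathcal D(s,L)}\int_\Theta\mathbb E_{f_\theta}\,\mathcal E(\hat c_n,f_\theta)\,d\theta\le Cr_n .$$

*(ii) For every $f\in\mathcal D(s,L)$ and almost every $\theta\in\Theta$, there is a finite constant $C(f,\theta)$, independent of $n$, such that*
$$\mathbb E_{f_\theta}\,\mathcal E(\hat c_n,f_\theta)\le C(f,\theta)\,r_n\log^2n .$$

*(iii) If $s>0$ and $f\in\mathcal D(s,L)$ is $s$-Hölder and satisfies Assumption 2, then, without reweighting,*
$$\mathbb E_f\,\mathcal E(\hat c_n,f)\le C(f)\,n^{-\min\left(1,\frac{2s+2}{2s+1+2\beta}\right)}\log^6n .$$

For the lower bound, the noise must actually be as ill-posed as (NA) allows.

**Noise Assumption (NA′).** The coordinates of $\epsilon$ are independent. Their densities $\eta_i$ have $0$ in their support and satisfy $|\mathcal F\eta_i(t)|\lesssim(1+|t|)^{-\beta_i}$, where $\beta_i>0$ and $\sum_i\beta_i=\beta$. For some integer $r\ge\max_i\beta_i$, each $\eta_i$ is $C^r$ away from $0$, and for every $b>0$ we have $|\eta_i^{(r)}|\le C_b\eta_i$ on $\{|x|\ge b\}$.

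Products of Gamma densities with arbitrary shapes $\beta_i$ satisfy both (NA) and (NA′). So do products of Laplace densities, with $\beta_i=2$.

**Theorem 7.** *Assume (NA′) with $\beta>1/2$. Let $s\ge0$ and $L\ge L_0(d,k,M,s)$. There is $\kappa>0$ such that, for $n$ large,*
$$\inf_{\tilde c}\ \sup_{f\in\mathcal D(s,L)}\int_\Theta\mathbb E_{f_\theta}\,\mathcal E(\tilde c,f_\theta)\,d\theta\ge\kappa r_n .$$
*The infimum is over all estimators, including those that know $\theta$.*

The table compares the exponents for $\beta>1/2$. Its last column is for Laplace noise with $d=10$ and $s=2$.

| Result | Exponent | Faster than $n^{-1/2}$ when | Example |
|---|---|---|---|
| Loustau (2012) | $s/(s+2\beta)$ | $\beta<s/2$ | 0.048 |
| Chichignoud and Loustau (2014, 2015) | $s/(s+\beta)$ | $\beta<s$ | 0.091 |
| Theorem 6 (iii) | $(2s+2)/(2s+1+2\beta)$ | $\beta<s+3/2$ | 0.133 |
| Theorem 6 (i), (ii) | $(2s+d+1)/(2s+d+2\beta)$ | $\beta<s+1+d/2$ | 0.278 |

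If every coordinate has ill-posedness at most $\beta_0$, the last exponent exceeds $1/(1+2\beta_0)$ in every dimension, even for $s=0$. The constants still depend on $d$.

Parts (i) and (ii), together with Theorem 7, are the main contribution. They also hold without the second term of (4), that is, for deconvolution $k$-means with the bandwidth $2^{-\hat J}$. They say nothing about a prescribed value of $\theta$. Part (iii) covers that case under the hypotheses of Loustau (2012). Its exponent, and the change of regime at $\beta=1/2$, are familiar from the deconvolution of distribution functions and quantiles (Dattner, Goldenshluger and Juditsky, 2011; Dattner, Reiß and Trabs, 2016).

Part (ii) is close in spirit to prevalence (Hunt, Sauer and Yorke, 1992). For classical estimators of a whole function in a Besov space, Fraysse (2009) finds that generic functions are essentially as hard as the worst ones. The gain here arises because clustering only tests the fine structure of $f$ along the faces of a Voronoi diagram.

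## 4. Conclusion

For $\beta>1/2$, we have determined the minimax rate of noisy clustering under a small random reweighting of the source. One procedure attains it for every $s\ge0$, with no curvature assumption.

Several questions remain. The degree $D_0$ comes from a compactness argument and is not explicit. We have not optimized the logarithms, nor the dependence on the size of the reweighting. The noise law is assumed known, and we do not address the cost of minimizing (4).

## 5. Proofs

We write $V_i(c)$ for the Voronoi cells of $c$, and $\operatorname{dist}(c,c')$ for the Euclidean distance minimized over relabellings. Excess risks on $\mathcal C$ are at most $4M^2$, so we may always assume that $n$ is large.

### 5.1 Proof of Lemma 1 and Theorem 2

*Lemma 1.* Let $e_i$ be the $i$th coordinate vector and $c^\pm=c^{\theta\pm ae_i}$. For $c\in\mathcal C$,
$$R_\theta(c)\pm a\Psi_i(c)\ge R_\theta(c^\pm)\pm a\Psi_i(c^\pm)\ge R_\theta(c^\theta)\pm a\Psi_i(c^\pm).$$
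Hence
$$\Psi_i(c^+)-E_\theta(c)/a\le\Psi_i(c)\le\Psi_i(c^-)+E_\theta(c)/a .$$
In particular, $\Psi_i(c^\theta)\in[\Psi_i(c^+),\Psi_i(c^-)]$. Since $\pi$ is nondecreasing and $1$-Lipschitz, the inequality of the lemma holds with $\Delta(\theta)=a[\pi\Psi_i(c^-)-\pi\Psi_i(c^+)]$.

The function $u\mapsto\pi\Psi_i(c^{\theta+ue_i})$ takes its values in $I$. The integral of $\Delta$ over a segment in direction $e_i$ is $a$ times the difference of two integrals of this function over intervals of length $2a$. It is therefore at most $2a^2|I|$. ∎

*Theorem 2 (i).* Apply Lemma 1 for each $i$, with $aA$ in place of $a$ and with $I$ the convex hull of $\Psi_i(\mathcal C)$. Then $G_\theta(a)\le\sum_i\Delta_i(\theta)$, and we integrate.

*Theorem 2 (ii).* Put $h=2^{-l}$. We first treat one wavelet. Let
$$H_Q(\theta)=\sup_{c\in\mathcal C_\theta}\{B_Q|\psi_Q(c)-\psi_Q(c^\theta)|-\varepsilon E_\theta(c)\}\ge0 .$$
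We may assume that $U=\mathcal C\cap\operatorname{supp}\psi_Q$ is not empty and that $B_Q>0$.

*Integrals along lines.* Let $\pi_i$ project onto an interval of length $\lesssim h$ containing the $h$-neighbourhood of $\Psi_i(U)$. If $\psi_Q(c)\ne\psi_Q(c^\theta)$, then $c$ or $c^\theta$ lies in $U$. For $c\in\mathcal C_\theta$, (1) then gives
$$|\psi_Q(c)-\psi_Q(c^\theta)|\lesssim\max_i\min\big(|\Psi_i(c)-\Psi_i(c^\theta)|,h\big)\le\max_i|\pi_i\Psi_i(c)-\pi_i\Psi_i(c^\theta)| .$$
Lemma 1 with $a=CB_Q/\varepsilon$ shows that $H_Q\le\varepsilon\sum_i\Delta_i$. The integral of $\Delta_i$ on each line in direction $e_i$ is $\lesssim B_Q^2h/\varepsilon^2$.

*The support of $H_Q$.* Put $\rho=h/\sqrt\varepsilon$. If $H_Q(\theta)>0$, then some $c$ satisfies
$$\varepsilon E_\theta(c)<B_Q|\psi_Q(c)-\psi_Q(c^\theta)|\lesssim h^2,$$
and $c$ or $c^\theta$ lies in $U$. Thus $H_Q$ vanishes outside
$$\Theta_Q=\{\theta\in\Theta:\ \min_UE_\theta\le C_1\rho^2\}.$$
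We claim that each projection of $\Theta_Q$ on a coordinate hyperplane has volume $\lesssim\rho^{m-1}$. This is clear if $\Theta_Q$ is empty or $C_1\rho^2>1/A$.

Otherwise, choose $\theta^0\in\Theta_Q$ and $c^0\in U$ with $E_{\theta^0}(c^0)\le C_1\rho^2$. Conditions 1 and 2 of (TA) give $|\nabla R_\theta(c^0)|\lesssim\rho$ for all $\theta\in\Theta_Q$. By subtraction,
$$|\Psi'(c^0)^{\mathsf T}(\theta-\theta^0)|\lesssim\rho .$$
By condition 3, $\Theta_Q$ lies in a rotated box with $m$ sides of length $O(\rho)$ and $N-m$ sides of length $O(1)$. The volume of a projection of this box is at most its surface area, which is $\lesssim\rho^{m-1}$. This proves the claim.

Fubini's theorem now gives
$$\int_\Theta H_Q\lesssim\varepsilon^{-1}B_Q^2h\rho^{m-1}\le\varepsilon^{-m}B_Q^2h^m .$$
For each pair $(c,c^\theta)$, at most a fixed number $C_2$ of wavelets of level $l$ contribute to the sum in the theorem. Apply the last bound with $\varepsilon/C_2$ and sum over $Q$. ∎

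### 5.2 Regularity of the loss

**Lemma 8.** *Let $\chi$ and $\zeta$ be any smooth, compactly supported cutoffs, with $\zeta$ supported in the codebooks with distinct centers. Put $\ell_c(x)=\zeta(c)\chi(x)\gamma(c,x)$. Let $u_c$ be $\ell_c$ or one of its first partial derivatives in $c$ or $x$. Uniformly in $c,c',y$,*
$$\|u_c\|_\infty\lesssim1,\qquad\|u_c-u_{c'}\|_1\lesssim|c-c'|,\qquad\|u_c(\cdot+y)-u_c\|_1\lesssim|y|,\tag{7}$$
$$\int_{|t|\ge T}|\mathcal Fu_c|^2\lesssim T^{-1}\quad(T>0),\qquad\|\mathcal Fu_c\|_q\le C_q\quad(1<q\le2).\tag{8}$$

*Proof.* Almost everywhere, $u_c=\sum_iU_i(c,\cdot)\mathbf 1_{V_i(c)}$, where each $U_i$ is smooth and supported in $\operatorname{supp}\zeta\times\operatorname{supp}\chi$. This gives the first bound.

For the second, we may take $c\in\operatorname{supp}\zeta$ and $|c-c'|$ small. If $x\in\operatorname{supp}\chi$ lies in $V_i(c)\cap V_{i'}(c')$ with $i\ne i'$, then
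$$0\le|x-c_{i'}|^2-|x-c_i|^2\lesssim|c-c'| .$$
The middle expression is affine in $x$, with gradient bounded away from zero. So the points that change cell have volume $\lesssim|c-c'|$, which gives the second bound. The third follows in the same way, since translating the cells amounts to translating the centers.

By (7), $\int|e^{i\langle t,y\rangle}-1|^2|\mathcal Fu_c(t)|^2dt\lesssim|y|$. Averaging over $|y|\le1/T$ gives the first part of (8).

Finally, multiplication by the indicator of a half-space acts on Fourier transforms through a modulated Hilbert transform in one direction. By M. Riesz's theorem it is bounded on $L^q$, with a norm independent of the half-space. Each cell is an intersection of $k-1$ half-spaces, which gives the second part of (8). ∎

We use three consequences:

- $\|u_c-u_{c'}\|_2^2\lesssim|c-c'|$.
- Since $|\mathcal F\ell_c(t)|=|t|^{-1}|\mathcal F\nabla_x\ell_c(t)|$, the Fourier transform of $\ell_c$ gains a factor $|t|^{-1}$ in (8).
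- For bounded $g$, the function $R[g]$ is $C^1$, and its gradient has Lipschitz constant $\lesssim\|g\|_\infty$. By (3), its wavelet series converges absolutely and uniformly.

In particular, $\hat R$ is continuous. It is also invariant under relabelling.

### 5.3 Proof of Lemma 3

*Nearly optimal codebooks.* Let $g\le3L$ be a density on $\mathcal B$. Choose $\rho>0$, depending only on $d,k,L$, so that any $k$ balls of radius $\rho$ have total mass at most $1/2$. Cover $\mathcal B$ by $N_\rho$ sets of diameter at most $\rho/2$.

Given $k-1$ centers, one of these sets carries mass at least $1/(2N_\rho)$ at distance at least $\rho$ from all the centers. Adding a center in that set lowers the risk by at least $\delta_0=3\rho^2/(8N_\rho)$. Thus the optimal risks with $k-1$ and $k$ centers differ by at least $\delta_0$.

Every cell of an optimal codebook therefore has positive mass. Projecting the centers onto $\mathcal B$ then shows that optimal codebooks exist and lie in $\mathcal B^k$.

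For $c\in\mathcal B^k$, deleting $c_i$ raises the risk by at most $4M^2\int_{V_i(c)}g$, and also by at most $4M\min_{i'\ne i}|c_i-c_{i'}|$. Hence there is $\delta>0$ such that, for $c\in\mathcal B^k$,
$$\mathcal E(c,g)\le\delta\quad\Longrightarrow\quad c\in\mathcal C\ \text{ and }\ \min_i\int_{V_i(c)}g\ge\delta .\tag{9}$$
This applies to $g=f_\theta$, because $f_\theta\le3f$.

*Choice of the degree.* We claim that, for some $D_0$,
$$\operatorname{dist}(c,c')\le D_0\max_{|\alpha|\le D_0}\Big|\int(\gamma(c',x)-\gamma(c,x))\,x^\alpha f(x)\,dx\Big|\tag{10}$$
whenever $f\le L$ is a density on $\mathcal B$, $c'\in(2\mathcal B)^k$, and $c\in\mathcal C$ has cells of $f$-mass at least $\delta/3$.

Suppose not, and take a counterexample $(f^q,c^q,c'^q)$ for each integer $D_0=q$. Relabel so that $\rho_q=|c'^q-c^q|=\operatorname{dist}(c^q,c'^q)>0$. Along a subsequence,
$$f^q\to f\ \text{ weak-* in }L^\infty,\qquad c^q\to c,\qquad c'^q\to c',\qquad\rho_q\to\rho_\infty,\qquad(c'^q-c^q)/\rho_q\to v .$$
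The indicators of the cells converge in $L^1(\mathcal B)$, so the cells of $c$ have $f$-mass at least $\delta/3$.

By bounded convergence, $(\gamma(c'^q,\cdot)-\gamma(c^q,\cdot))/\rho_q$ has a limit $u$ in $L^1(\mathcal B)$. All moments of $uf$ vanish, so $uf=0$ almost everywhere. There are two cases.

- If $\rho_\infty=0$, then $u=2\langle v_i,c_i-x\rangle$ on $V_i(c)$. It vanishes on a set of positive measure in each cell. This forces $v=0$, although $|v|=1$.
- If $\rho_\infty>0$, then for each $i$ there is $i'$ with $|x-c_i|=|x-c'_{i'}|$ on a set of positive measure. Hence $c_i=c'_{i'}$. The $c_i$ are distinct, so $\operatorname{dist}(c,c')=0$, although it equals $\rho_\infty$.

This proves (10).

*Verification of (TA).* Here $\Psi_i(c)=\int\gamma(c,\cdot)p_if$, and condition 1 follows from Lemma 8. Moving the centers while keeping the cells fixed gives
$$R_\theta(c+v)\le R_\theta(c)+\langle\nabla R_\theta(c),v\rangle+\tfrac32|v|^2 .$$
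The global minimum of $R_\theta$ is attained in $\mathcal C$, so $|\nabla R_\theta|^2\le6E_\theta$ on $\mathcal C$.

If $E_\theta(c)\le\delta/2$, then (9) shows that (10) applies to $c$. The monomials in (10) are combinations of the $p_i$, so
$$\operatorname{dist}(c,c')\lesssim\max_i|\Psi_i(c')-\Psi_i(c)| .$$
Letting $c'\to c$ along a line gives condition 3. Taking $c=c^\theta$ gives the assertion about relabelling. ∎

### 5.4 Proof of Lemma 4

*Proof of (5).* By (7),
$$\|\ell_c(\cdot+y)+\ell_c(\cdot-y)-2\ell_c\|_1\lesssim|y|^2 .$$
Since $\mathcal K$ is even, $\|\ell_c-\mathcal K_{j-2}*\ell_c\|_1\lesssim2^{-2j}$ for $j\ge2$. The function $g$ is orthogonal to $\mathcal K_{j-2}*\ell_c$. Hence $\|R[g]\|_\infty\lesssim2^{-2j}\|g\|_\infty$, and this is trivial for $j<2$. For $l\le j$, use this bound in (3). For $l>j$, use the Lipschitz bound on $\nabla R[g]$ in (3).

*Proof of (6).* We average over translations, rotations and dilations, as Beck (1987) does in discrepancy theory. For half-spaces, the corresponding Sobolev norm of order $-(d+1)/2$ is the energy distance (see Gerber et al., 2024).

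Put $G=\chi g$. Let $Sx=y+\rho Ox$, where $y$, $\rho$ and $O$ are independent and uniform on the unit ball, on $[1,2]$ and on the orthogonal group. Let $u$ be a real function in $L^1\cap L^2$. Extending the integral in $y$ to $\mathbb R^d$ and using Plancherel's identity gives
$$\mathbb E_S\Big|\int u(x)G(Sx)\,dx\Big|^2\lesssim\int|\mathcal FG(t)|^2\mu_u(t)\,dt,\qquad\mu_u(t)=\mathbb E|\mathcal Fu(\rho O^{\mathsf T}t)|^2 .\tag{11}$$
The vector $\rho O^{\mathsf T}t$ has norm at least $|t|$ and density $\lesssim|t|^{-d}$. Therefore
$$\mu_u(t)\lesssim\min\Big(\|u\|_1^2,\ |t|^{-d}\int_{|t'|\ge|t|}|\mathcal Fu(t')|^2dt'\Big).\tag{12}$$

Write $F(c)=\int\gamma(c,\cdot)G$, so that $R[g]=\zeta F$. Let $U$ be a bounded open neighbourhood of $\operatorname{supp}\zeta$ on which the centers are uniformly separated. Set
$$I_0=\int_UF^2,\qquad I_1=\int_U|\nabla F|^2,\qquad I_2=\iint_{U^2}\frac{|\nabla F(c)-\nabla F(c')|^2}{|c-c'|^{m+1/2}}\,dc\,dc' .$$
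Then $\|R[g]\|_2^2\lesssim I_0$. The Gagliardo form of the $H^{1/4}$ norm gives $\|R[g]\|_{H^{5/4}}^2\lesssim I_0+I_1+I_2$.

Let $S$ act on each center. In these three integrals, substitute $Sc$ and $Sc'$ for $c$ and $c'$, enlarge the domain to $U'=\bigcup_SS^{-1}U$, and average over $S$. The Jacobians are bounded, and $U'$ is bounded with uniformly separated centers. On $U'$,
$$F(Sc)=\rho^{d+2}\int\tilde\ell_c(x)G(Sx)\,dx .$$
Here $\tilde\ell$ is as in Lemma 8, with cutoffs equal to $1$ on $U'$ and on $\bigcup_SS^{-1}\operatorname{supp}\chi$. Differentiating in $c$ gives the same representation of $(\nabla F)(Sc)$ in terms of $\nabla_c\tilde\ell_c$, up to a bounded factor and an orthogonal map independent of $c$.

We may thus apply (11) with $u=\tilde\ell_c$, with $u=\partial\tilde\ell_c$, and with $u=\partial\tilde\ell_c-\partial\tilde\ell_{c'}$, where $\partial$ is a derivative in the codebook. With $T=1+|t|$, Lemma 8 and (12) bound $\mu_u(t)$ in the three cases by constant multiples of
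$$T^{-d-3},\qquad T^{-d-1},\qquad T^{-d}\min(T^{-1},|c-c'|).$$
Since $\int_0^\infty\min(T^{-1},x)\,x^{-3/2}dx=4T^{-1/2}$, we obtain
$$I_0\lesssim\|G\|_{H^{-(d+3)/2}}^2,\qquad I_1+I_2\lesssim\|G\|_{H^{-d/2-1/4}}^2 .$$
Multiplication by $\chi$ is bounded on every Sobolev space. Hence
$$\|R[g]\|_{H^a}\lesssim2^{j(a-(d+3)/2)}\|g\|_2\qquad(a=0\text{ and }a=5/4).$$
Apply (2) with $a=0$ when $l\le j$, and with $a=5/4$ when $l>j$. ∎

### 5.5 Proof of Lemma 5

Let $\|Y\|_*=\sup_{p\ge1}p^{-1}(\mathbb E|Y|^p)^{1/p}$. For $u\in L^2$, the variable $\langle u,\hat f_j\rangle$ is the empirical mean of
$$T_ju(z)=\int u(x)\phi_j^\eta(x-z)\,dx .$$
By (NA), $|\mathcal FT_ju|\lesssim2^{j\beta}|\mathcal Fu|\mathbf 1_{\Lambda_j}$. The density of $Z$ is at most $3L$, so Bernstein's inequality gives
$$\|\langle u,\hat f_j-\phi_j*g\rangle\|_*\lesssim2^{j\beta}\big(n^{-1/2}\|\mathcal Fu\|_{L^2(\Lambda_j)}+n^{-1}\|\mathcal Fu\|_{L^1(\Lambda_j)}\big).$$
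Choose $q\in(1,2)$ with $d(1-1/q)\le\beta$. For $j\le j_1$ we have $n^{-1/2}\le2^{-j(\beta+1/2)}$. By Hölder's inequality, the last bound is
$$\lesssim v_j\big(2^{j/2}\|\mathcal Fu\|_{L^2(\Lambda_j)}+\|\mathcal Fu\|_{L^q(\Lambda_j)}\big).$$

Interpolating between $L^2$ and $L^{q'}$, with $1<q'<q$, Lemma 8 gives $\|\mathcal F(u_c-u_{c'})\|_q\lesssim|c-c'|^\alpha$ for some $\alpha\in(0,1/2]$. Therefore
$$\|\nu_j(c)\|_*\lesssim2^{-j}v_j,\qquad\|\nabla\nu_j(c)\|_*\lesssim v_j,\qquad\|\nabla\nu_j(c)-\nabla\nu_j(c')\|_*\lesssim v_j(2^j|c-c'|)^\alpha .\tag{13}$$
When $|c-c'|>2^{-j}$, the third bound follows from the second.

*Proof of (i).* Fix $p>\max(4,m/\alpha)$. We use Kolmogorov's criterion: if a continuous process on $[0,1]^m$ has values bounded by $1$ in $L^p$ and increments bounded by $|c-c'|^\alpha$ in $L^p$, then its supremum is bounded in $L^p$ by a constant.

Apply this to $\nabla\nu_j$ after rescaling. By (13), the supremum of $2^j|\nu_j|+|\nabla\nu_j|$ on any cube of side $2^{-j}$ has $L^p$ norm $\lesssim v_j$. Let $Y_i$ be the same supremum on the ball of center $c^0$ and radius $2^{i-j}$. Covering this ball by cubes gives $\|Y_i\|_p\lesssim2^{im/p}v_j$.

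Use the gradient on the smallest ball, and the values of $\nu_j$ on each dyadic shell. This gives $\xi_j(c^0)\lesssim\sum_{i\ge0}2^{-i}Y_i$, whose $L^p$ norm is $\lesssim v_j$.

*Proof of (ii).* By (3) and (13), $\|b_Q(\nu_j)\|_*\lesssim v_j2^{-\alpha|l-j|}$. Thus, for some $\kappa>0$,
$$\mathbb P\big(|b_Q(\nu_j)|>\tau_{jl}/2\big)\lesssim\exp\big(-\kappa(1+|l-j|)\log^2n\big).$$
Only $O(2^{lm})=O(n^m2^{m|l-j|})$ wavelets of level $l$ meet $\operatorname{supp}\zeta$. These probabilities therefore sum to $O(1/n)$.

Next, $W=\|\hat f_j-\phi_j*g\|_2$ is the supremum of a centered empirical process indexed by the $T_ju$ with $\|u\|_2\le1$. These functions have variance $\lesssim2^{2j\beta}$ and are bounded by $\sqrt n\,t_j$. Also $\mathbb EW\le t_j$. The inequality of Bousquet (2002) gives, with probability at least $1-e^{-x}$,
$$W\le\tfrac32t_j+C2^{j\beta}\sqrt{x/n}+Ct_jx/\sqrt n .$$
Take $x=2\log n$. For $j>j_0$ we have $2^{jd}\ge\log^2n$, so the right-hand side is at most $2t_j$ for large $n$. A union bound over $j$ finishes the proof. ∎

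### 5.6 Proof of Theorem 6

**First step: the error of the criterion.** Let the source be $g=f_\theta$; the case $\theta=0$ is $g=f$. The transform $\mathcal F(w_\theta f)$ is a multiple of $\mathcal F(\chi w_\theta)*\mathcal Ff$, and the first factor decays rapidly, uniformly in $\theta$. Splitting that factor at $|t|=T/2$ and using Young's inequality gives $\int_{|t|\ge T}|\mathcal Fg|^2\lesssim T^{-2s}$. Hence $\|\phi_j*g\|_2\lesssim2^{-js}$.

On $\Omega$, no level $j>j_0$ with $\|\phi_j*g\|_2\le t_j$ passes the test defining $\hat J$. So there is a deterministic $J\le j_1$ such that
$$\hat J\le J\ \text{ on }\Omega,\qquad2^J\lesssim n^{1/(2s+d+2\beta)},\qquad\Big(\sum_{j\le J}v_j\Big)^2\lesssim r_n .\tag{14}$$

Let $\bar n=2^{\lfloor\log_2n\rfloor}$. On $\Omega$, every $j>\hat J$ satisfies
$$\|\phi_j*g\|_2\le a_j:=C\min\big(2^{j(\beta+d/2)}\bar n^{-1/2},\,2^{-js}\big).\tag{15}$$
Indeed, for $j\le j_1$ the failed test gives $\|\phi_j*g\|_2\le5t_j$. For $j>j_1$, the first entry of the minimum exceeds $1$.

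On $\mathcal C$ the true risk is $R[g]=\sum_jR[\phi_j*g]$. We can therefore write
$$\hat R-R[g]=\sum_{j\le\hat J}\nu_j+\sum_{j>\hat J}\sum_{l,Q}e_{jQ}\psi_Q .$$
On $\Omega$, a retained coefficient has true value larger than $\tau_{jl}/2$ in modulus, and error at most $\tau_{jl}/2$. A coefficient removed by the threshold has true value at most $3\tau_{jl}/2$ in modulus. Hence
$$|e_{jQ}|\le|b_Q(R[\phi_j*g])|,\qquad\text{and also }\ |e_{jQ}|\le2\tau_{jl}\ \text{ if }j\le j_1 .\tag{16}$$

Put $\xi=\sum_{j\le J}\xi_j$. Let $c^*$ be optimal for $g$, and let $\hat c$ be any relabelling of $\hat c_n$. Since $\hat R(\hat c)\le\hat R(c^*)$, on $\Omega$ we have
$$\mathcal E(\hat c,g)\le\xi(c^*)|\hat c-c^*|+\sum_{j>\hat J}\sum_{l,Q}|e_{jQ}|\,|\psi_Q(\hat c)-\psi_Q(c^*)| .\tag{17}$$

**Second step: parts (i) and (ii).** This step uses only the first inequality of (16). That inequality also holds if the second term of (4) is omitted.

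We need bounds on the coefficients that depend neither on the data nor on $\theta$. Define
$$B_{jQ}=\sup\big\{|b_Q(R[\phi_j*f_\theta])|:\ \theta\in\Theta,\ \|\phi_j*f_\theta\|_2\le a_j\big\},$$
with $\sup\emptyset=0$. By (15) and (16), $|e_{jQ}|\le B_{jQ}$ on $\Omega$. By (5), $B_{jQ}\lesssim2^{-l}$.

The functions $\phi_j*f_\theta$ lie in the span of the $\phi_j*(p_if)$, which has dimension at most $N$. For an $L^2$-orthonormal basis $(g_i)$ of this span, the Cauchy–Schwarz inequality gives $B_{jQ}^2\le a_j^2\sum_ib_Q(R[g_i])^2$. By (6),
$$2^{-lm}\sum_{Q\in\mathcal Q_l}B_{jQ}^2\lesssim2^{-j(d+1)-|l-j|/2}a_j^2 .$$

Let $j_*=\lfloor\log_2\bar n/(2s+d+2\beta)\rfloor$ if $\beta>1/2$, and $j_*=0$ otherwise. The weights
$$\varepsilon_{jl}=\tfrac1{36}(1+|j-j_*|)^{-2}(1+|l-j|)^{-2}$$
sum to at most $1/6$. Let $H(\theta)$ be the sum over $j$ and $l$ of the suprema in Theorem 2 (ii), with coefficients $B_{jQ}$ and weight $\varepsilon_{jl}$. Summing first over $l$,
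$$\int_\Theta H\lesssim\sum_{j\ge0}(1+|j-j_*|)^{2m}\min\Big(\frac{2^{j(2\beta-1)}}{\bar n},\,2^{-j(2s+d+1)}\Big)\lesssim r_{\bar n}.$$
For the last inequality, when $\beta\ne1/2$ the minimum is at most $r_{\bar n}$ times a geometrically decreasing function of $|j-j_*|$. When $\beta=1/2$, split the sum at $j=\log_2\bar n$.

By Lemma 3, we may choose the relabelling $\hat c$ in $\mathcal C_\theta$. Recall that $\frac23E_\theta\le\mathcal E(\cdot,f_\theta)\le2E_\theta$ on $\mathcal C$. Then (17), with $c^*=c^\theta$, gives on $\Omega$
$$\tfrac23E_\theta(\hat c)\le\tfrac16\big[E_\theta(\hat c)+G_\theta(6\xi(c^\theta))\big]+\tfrac16E_\theta(\hat c)+H(\theta).$$
Thus $\mathcal E(\hat c,f_\theta)\le G_\theta(6\xi(c^\theta))+6H(\theta)$ on $\Omega$.

By Lemma 5 and (14), $\mathbb P(6\xi(c^\theta)>2^{i-1}\sqrt{r_{\bar n}})\lesssim2^{-4i}$, uniformly in $\theta$. Since $G_\theta$ is nondecreasing,
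$$\mathbb E_{f_\theta}\mathcal E(\hat c_n,f_\theta)\le U_{\bar n}(\theta):=C\Big(\sum_{i\ge0}2^{-4i}G_\theta(2^i\sqrt{r_{\bar n}})+H(\theta)+\frac1{\bar n}\Big).$$
Theorem 2 (i) gives $\int_\Theta U_{\bar n}\lesssim r_{\bar n}\lesssim r_n$, uniformly in $f$. This proves (i).

The majorant depends on $n$ only through $\bar n$. The series $\sum_{i\ge1}U_{2^i}(\theta)/(i^2r_{2^i})$ is integrable, hence finite almost everywhere. This proves (ii).

**Third step: part (iii).** Under Assumption 2, a bounded source has a finite set $\mathcal M$ of optimal codebooks, and
$$\min_{c^*\in\mathcal M}|c-c^*|^2\le C(f)\,\mathcal E(c,f)\qquad(c\in\mathcal B^k).$$
See Antos, Györfi and György (2005) and Levrard (2013, Proposition 3.1 of the arXiv version and the discussion following it).

Hölder smoothness gives $\|\phi_j*f\|_\infty\lesssim2^{-js}$. Also $v_j\ge2^{-j}$ for $j>j_1$. By (5) and (16), on $\Omega$,
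$$\sum_{j>\hat J}\sum_l\max_{Q\in\mathcal Q_l}|e_{jQ}|\lesssim\Gamma_n:=\log^2n\sum_{j\ge0}\min(v_j,2^{-j(s+1)}).$$
For $j\le J$, (14) gives $v_j\lesssim2^{-j(s+1)}$, so $\sum_{j\le J}v_j\lesssim\Gamma_n$.

Apply (17) with the optimal codebook nearest to $\hat c_n$. By (1), the bounded overlap of the wavelets and the quadratic growth above,
$$\mathcal E(\hat c_n,f)\le C(f)\Big(\max_{c^*\in\mathcal M}\xi(c^*)+\Gamma_n\Big)^2\quad\text{on }\Omega .$$
The expected excess risk is therefore at most $C(f)(\Gamma_n^2+1/n)$. Finally, $\Gamma_n\lesssim n^{-(s+1)/(2s+1+2\beta)}\log^2n$ if $\beta>1/2$, and $\Gamma_n\lesssim n^{-1/2}\log^3n$ otherwise. ∎

### 5.7 Proof of Theorem 7

We add small oscillations with independent random amplitudes throughout a cube that is crossed by a Voronoi face. Perturbations with vanishing moments are classical in deconvolution (Fan, 1991). The last step is a finite-difference form of the van Trees argument (Gill and Levit, 1995). All constants below are uniform in $\theta$.

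**First step: a regular source.** Let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, and put
$$\sigma=\frac{M}{2k\sqrt d},\qquad z_i=(i-\tfrac32)\sigma\mathbf 1,\qquad b=\frac\sigma{10},\qquad I=[-b,b].$$
Let $W=\{c:|c_i-z_i|\le\rho\text{ for all }i\}$. Choose $\rho<b$ so small that, for every $c\in W$:

- the ball of center $z_i$ and radius $\rho$ lies in $V_i(c)$;
- $I^d$ meets only $V_1(c)$ and $V_2(c)$, and $\langle x-c_1,\mathbf 1\rangle\ge b$ on $I^d$;
- within $I^d$, $V_1(c)=\{\langle x,e\rangle\le t_0\}$, where $|e|=1$, $\min_ie_i\ge1/(2\sqrt d)$ and $|t_0|\le b/4$.

On $W$, $\operatorname{dist}$ equals the Euclidean distance.

Let $\bar f=(1-\varepsilon)g_1+\varepsilon g_2$, with $\varepsilon\le\min(\rho,1)/2$. Here $g_1$ is a smooth density with mass $1/k$ within distance $\varepsilon$ of each $z_i$. The density $g_2$ is fixed, smooth, supported in $\mathcal B$ and positive on $[-3b,3b]^d$.

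Consider a density $f$ with $|f-\bar f|\le\varepsilon g_2/2$, and put $F(c)=\int\gamma(c,\cdot)w_\theta f$. On $W$, the contribution of $g_1$ to $F$ is quadratic, with Hessian at least $1/(2k)$ times the identity. By Lemma 8, the gradient of the remainder is $O(\varepsilon)$-Lipschitz.

Moreover, $F(z)=O(\varepsilon)$. If no relabelling of $c$ lies in the interior of $W$, then some $z_i$ is at distance at least $\rho$ from every center, so $F(c)\ge\rho^2/(16k)$.

Fix $\varepsilon$ small, depending only on $d,k,M$. Then $F$ is uniformly strongly convex on $W$, with a Lipschitz gradient. It has a global minimizer $c^*$ in the interior of $W$, and
$$\mathcal E(c,f_\theta)\gtrsim\min\big(1,\operatorname{dist}(c,c^*)^2\big)\qquad(c\in\mathbb R^m).\tag{18}$$
Choose $L_0$ such that $\bar f\in\mathcal D(s,L_0/2)$.

**Second step: the prior.** Let $\varphi\ne0$ be smooth, compactly supported in $(0,1)$, and orthogonal to polynomials of degree at most $r+D+1$. Put
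$$h=n^{-1/(2s+d+2\beta)},\qquad a=a_0h^s,\qquad\varphi_y(x)=\prod_{i=1}^d\varphi\Big(\frac{x_i-y_i}h\Big).$$
Draw a shift $y_0$ uniformly in $[0,h)^d$, and let $Y=(y_0+h\mathbb Z^d)\cap[-b/2,b/2]^d$. Given the shift, draw $\omega\in[-1,1]^Y$ with density $\mu(\omega)=\prod_y\cos^2(\pi\omega_y/2)$, extended by zero outside this cube. Set
$$f^\omega=\bar f+a\sum_{y\in Y}\omega_y\varphi_y .$$
The $\varphi_y$ have disjoint supports in $I^d$, so the derivatives of order $i$ of the perturbation are $O(a_0h^{s-i})$. Its squared Fourier norm on $\{|t|\ge T\}$ is thus
$$\lesssim a_0^2h^{2s}\min\big(1,(hT)^{-2\lceil s\rceil}\big)\le a_0^2T^{-2s}.$$
For $a_0$ small, $f^\omega\in\mathcal D(s,L)$ and the first step applies to $f^\omega$.

This prior does not depend on $\theta$. By Fubini's theorem, it suffices to bound its Bayes risk from below for each fixed $\theta$. Write $w=w_\theta$ and $F_\omega(c)=\int\gamma(c,\cdot)wf^\omega$, and let $c(\omega)$ minimize $F_\omega$ on $W$. By the vanishing moments, $\int wf^\omega$ does not depend on $\omega$.

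**Third step: the observations.** Let $P_\omega$ be the law of one observation. We claim that, for $\omega$ and $\omega+u$ in $[-1,1]^Y$,
$$\chi^2(P_{\omega+u},P_\omega)\lesssim a^2h^{2\beta+d}|u|^2=a_0^2|u|^2/n .\tag{19}$$
The density of $P_\omega$ at a point $x$ is $\gtrsim\prod_iq_i(x_i)$, where $q_i=\eta_i*\mathbf 1_{[-3b,3b]}$.

Expand $w$ into monomials. For each monomial $x^\alpha$, the Gram matrix of the functions $\eta*(x^\alpha\varphi_y)$ in $L^2(1/\prod_iq_i)$ is a Kronecker product of one-dimensional Gram matrices. Operator norms multiply under this product. It is therefore enough to show, in one dimension and for $\alpha\le D$, that
$$\int\frac{(\eta_i*\Phi)^2}{q_i}\lesssim h^{2\beta_i+1}|u|^2,\qquad\Phi(x)=x^\alpha\sum_yu_y\varphi\Big(\frac{x-y}h\Big).\tag{20}$$
By the vanishing moments, $\Phi=h^rG^{(r)}$ for a smooth $G$ supported in $I$, and $\|\Phi\|_2^2+\|G\|_2^2\lesssim h|u|^2$.

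On $[-2b,2b]$ we have $q_i\ge\int_{-b}^b\eta_i>0$. Also, since $r\ge\beta_i$,
$$\|\eta_i*\Phi\|_2^2\lesssim\int_{|t|>1/h}|t|^{-2\beta_i}|\mathcal F\Phi|^2+\int_{|t|\le1/h}|t|^{-2\beta_i}|ht|^{2r}|\mathcal FG|^2\lesssim h^{2\beta_i+1}|u|^2 .$$
Outside $[-2b,2b]$, integration by parts, (NA′) and the Cauchy–Schwarz inequality give
$$(\eta_i*\Phi)^2\lesssim h^{2r}(\eta_i*|G|)^2\le h^{2r}\,q_i\cdot(\eta_i*G^2).$$
This region contributes $\lesssim h^{2r+1}|u|^2$. This proves (20), and hence (19).

**Fourth step: the optimal codebooks.** Let $\partial$ be the derivative with respect to $c_1$ in direction $\mathbf 1$. Define $\Xi(c)\in\mathbb R^Y$ by
$$\Xi_y(c)=\int\partial\gamma(c,\cdot)\,w\varphi_y=\int_{V_1(c)}2\langle c_1-x,\mathbf 1\rangle\,w(x)\varphi_y(x)\,dx .$$
Only $O(h^{1-d})$ of the cubes $y+[0,h]^d$ meet the bisector of $c_1$ and $c_2$. On the others, $w\nabla_c\gamma$ is a polynomial of degree at most $D+1$, and is orthogonal to $\varphi_y$. Strong convexity gives
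$$|c(\omega)-c(0)|\lesssim|\nabla F_\omega(c(0))|\lesssim ah^dh^{1-d}=ah .$$
By Bessel's inequality and Lemma 8,
$$|\Xi(c(\omega))-\Xi(c(0))|\lesssim h^{d/2}|c(\omega)-c(0)|^{1/2}\lesssim\sqrt a\,h^{(d+1)/2}.\tag{21}$$

We next bound $|\Xi(c(0))|$ from below. Let $e$ and $t_0$ describe the bisector for $c(0)$. They do not depend on the shift. Put
$$\Gamma_e(t)=\int_{\langle x,e\rangle\le t}\prod_i\varphi(x_i)\,dx .$$
This function is bounded and supported in $[0,\sqrt d]$. Its derivative has Fourier transform $t\mapsto\prod_i\mathcal F\varphi(e_it)$, which is a nonzero entire function. By compactness of the set of possible $e$, we have $\int\Gamma_e^2\gtrsim1$.

For a cube meeting the bisector,
$$\Xi_y(c(0))=h^d\Big[2\langle c_1(0)-y,\mathbf 1\rangle\,w(y)\,\Gamma_e\Big(\frac{t_0-\langle y,e\rangle}h\Big)+O(h)\Big],$$
and the factor in front of $\Gamma_e$ has modulus at least $b$. The sum $\sum_{y\in Y}\Gamma_e((t_0-\langle y,e\rangle)/h)^2$ is always $\lesssim h^{1-d}$. Its mean over the shift is
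$$h^{-d}\int_{[-b/2,b/2]^d}\Gamma_e\Big(\frac{t_0-\langle y,e\rangle}h\Big)^2dy\gtrsim h^{1-d}.$$
So, for small $h$, on a set of shifts whose probability is bounded below,
$$|\Xi(c(0))|\gtrsim h^{(d+1)/2}.\tag{22}$$
The constant here does not depend on $a_0$.

Fix such a shift, and let $u=\varepsilon_1\Xi(c(0))/|\Xi(c(0))|$ for a small constant $\varepsilon_1>0$. Suppose that $\omega$ and $\omega+u$ lie in $[-1,1]^Y$. For $a_0$ small, (21) and (22) give
$$\partial F_{\omega+u}(c(\omega))=a\langle u,\Xi(c(\omega))\rangle\gtrsim\varepsilon_1ah^{(d+1)/2}.$$
The gradient of $F_{\omega+u}$ is Lipschitz on $W$ and vanishes at $c(\omega+u)$. Hence $|c(\omega+u)-c(\omega)|\gtrsim\varepsilon_1ah^{(d+1)/2}$. By (18), every codebook $c$ satisfies
$$\mathcal E(c,f^\omega_\theta)+\mathcal E(c,f^{\omega+u}_\theta)\gtrsim\varepsilon_1^2a^2h^{d+1}=\varepsilon_1^2a_0^2\,r_n .\tag{23}$$

**Last step: the Bayes risk.** Squared Hellinger distance is subadditive over products. The square root of each factor of $\mu$ is Lipschitz with compact support. Thus $\mu$ and $\mu(\cdot+u)$ are at total variation distance $\lesssim|u|$, whatever the size of $Y$. By (19), the same holds for $P_\omega^{\otimes n}$ and $P_{\omega+u}^{\otimes n}$.

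Fix $\varepsilon_1$ so that both distances are at most $1/4$. With $p_\omega$ the density of the sample,
$$\iint\min\{\mu(\omega),\mu(\omega+u)\}\,\min\{p_\omega,p_{\omega+u}\}\ge\tfrac9{16}.$$
Write the Bayes risk given the shift twice, once in the variable $\omega$ and once in the variable $\omega+u$, and add the two expressions. By (23) and the last inequality, the sum is $\gtrsim r_n$ for every estimator. Averaging over the shift and integrating over $\theta$ completes the proof. ∎
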